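# Orthogonal Dictionary Recovery over the Sphere: Trading Samples for Inexact Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of finding one column of an orthogonal $n\times n$ dictionary $A$ from $Y=AX$, where $X\in\mathbb R^{n\times p}$ is Bernoulli–Gaussian with a fixed rate $\theta\in(0,1)$. Sun, Qu and Wright analyzed a Riemannian trust-region method for this problem that uses more than $n^3$ samples. They observed that its practical version seems to need only about $n^2\log n$, and asked for the true requirement.

We consider all algorithms that make $T$ adaptive products with $Y$ or $Y^*$, each subject to a small error. For a gradient evaluation, the permitted error is of order $n/p$, the square of the sampling error. For $n^{11/4}\le p\le n^3$, we prove that the number of products needed is $n^3/p$, up to logarithmic factors. The lower bound uses no hardness conjecture and allows unlimited memory, computation and reuse of samples. For $p=O(n^2\log n)$ it gives $T\ge n^{2/5}/\mathrm{polylog}\,n$. The upper bound comes from a sketched matrix iteration, which with exact products works down to $p=n^2\,\mathrm{polylog}\,n$.

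## I. Introduction

Nonconvex methods for dictionary recovery are attractive because their iterations are cheap. Let $Y=AX$, where $A$ is orthogonal with columns (atoms) $a_1,\dots,a_n$. The entries of $X$ are independent products of a $\mathrm{Ber}(\theta)$ variable $\omega_{ik}$ and a standard Gaussian. Sun, Qu and Wright [1], [2] find an atom by minimizing
$$
f(q)=\frac1p\sum_{k=1}^p\mu\log\cosh(q^*y_k/\mu)\qquad\text{over }\mathbb S^{n-1}.
$$
Their trust-region method (TRM) provably succeeds when $\theta<1/2$, $\mu$ is small, and $p$ is at least of order $n^3/\mu^2$ times a logarithm [1, Theorem II.3].

Their simulations use a truncated conjugate gradient solver and succeed with $p=5n^2\log n$. In [1, Section V] they ask how many samples the TRM really needs, and whether other methods, such as that of [3], need fewer.

Function values, gradients and Hessian–vector products of $f$ are all computed by multiplying vectors by $Y$ and $Y^*$. We therefore ask how many samples are needed when only $T$ such products are allowed.

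A heuristic calculation locates the difficulty. At a random $q$, the informative part of the gradient is proportional to $\sum_i\langle q,a_i\rangle^3a_i$, which has norm about $1/n$. The sampling error is about $\sqrt{n/p}$, so one gradient is useful once $p\gg n^3$. However, $T$ queries span a subspace onto which each atom has a projection of length about $\sqrt{T/n}$. An algorithm that knew one of these projections could start there, and would need only $n^3/T^2$ samples. A sharper lower bound must show that the algorithm fails to learn this projection, for all $n$ atoms at once.

We prove this for slightly inexact products and $T\le n^{1/4}$. In that range the sample complexity is $n^3/T$, up to logarithmic factors in $p$ and $T$. Section II gives the lower bound and Section III the matching algorithm.

### A. Prior Arts and Connections

Bai, Jiang and Sun [4] showed that subgradient descent finds the atoms from about $n^4$ samples. For independent component analysis, Auddy and Yuan [5] gave a polynomial-time estimator using about $n^2$ samples, and a matching lower bound for low-degree polynomials. Our tradeoff lies above that threshold, where the problem is already solvable in polynomial time.

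For a single planted direction, barriers at $n^3$ samples are known for particular algorithms: online stochastic gradient descent [6], [7] and one step of FastICA [7]. Smoothing removes the barrier for stochastic gradient descent [7], [8]. It acts like a partial trace of the fourth cumulant, and partial traces are also used in recent work on the query complexity of spiked Gaussian tensors [12]. For a complete orthogonal dictionary the partial trace is uninformative, because $\sum_ia_ia_i^*=I$.

The closest lower bound is that of Dudeja and Hsu [9]. For fourth-order tensor PCA, they show that the product of samples, passes and memory bits must be at least about $n^3$. They obtain a similar bound for one non-Gaussian direction when the signal-to-noise ratio is sufficiently small in terms of $n$. With linear memory, the tensor PCA bound reads $pT\gtrsim n^2$. Our model restricts access to the data instead of memory. It gives $pT\gtrsim n^3$ at constant signal strength, with every component non-Gaussian.

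Lower bounds for matrix–vector access are also known for spiked Gaussian matrices [10], and for a bounded number of first-order iterations with proportionally many samples [11].

Our lower bound borrows three tools: Gaussian conditioning on adaptive queries [13], cumulant expansion [14], and a sampling estimate of the kind used in matrix completion [15]. The new step is to write the derivative of the likelihood along rotations of $A$ as the conditional expectation of a small martingale. The algorithm combines the cumulant matrices of Cardoso and Souloumiac [16] with random sketching and a noisy power method [17].

### B. Notations

We write $(\cdot)^*$ for transposition, subscripts for columns and superscripts for rows. The norm $\|\cdot\|$ is the Euclidean or operator norm. For a symmetric tensor $Z$, the contraction with $d$ vectors is $Z[v_1,\dots,v_d]$.

We fix $\theta\in(0,1)$ and $c_0\ge1$. Constants $c,C$ may depend on both, and $n$ is sufficiently large. Put $L=(\log n)^{c_0+2}$.

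- $x\lesssim y$, or $x=\tilde O(y)$, means $|x|\le CL^Cy$.
- A quantity is *negligible* if it is at most $Ce^{-cL}$.
- An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

We take union bounds over polynomially many events without comment.

## II. Finding One Atom from Few Products

### A. The Access Model

Fix a tolerance $\sigma\in[1,\sqrt n]$. A randomized algorithm makes $T$ adaptive queries, each of one of two kinds.

- A *forward product* sends $q\in\mathbb R^n$ and returns $Y^*q$, with an error of norm at most $n^{-8}\|q\|$.
- A *backward product* sends $w\in\mathbb R^p$ and returns $Yw$, with an error of norm at most $2\sigma\sqrt n\,\|w\|_\infty$.

An *error rule* chooses each error as a function of the queries so far and of a private random seed. The algorithm may also read up to $(\log n)^{c_0}$ adaptively chosen columns of $Y$ exactly, for instance to initialize at a sample. It outputs a unit vector $\hat q$.

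A column of $Y$ has norm about $\sqrt{\theta n}$, so the backward error is comparable to $\sigma$ times the contribution of one sample. It changes $\nabla f(q)=p^{-1}Y\tanh(Y^*q/\mu)$ by at most $2\sigma\sqrt n/p\le 2n/p$.

The model covers the TRM with any $\mu$, any radius rule and any subproblem solver built from Hessian–vector products, when it is run with these errors. Each evaluation of $f$, of its gradient or of a Hessian–vector product costs at most three products.

### B. Main Results

**Theorem II.1 (Lower bound).** *There is a constant $C_0$ with the following property. Let $p\ge n^2$, $1\le\sigma\le\sqrt n$ and $T\ge1$ satisfy*
$$
\varepsilon:=\frac{pT}{n^3}+\frac{pT^5}{\sigma^2n^3}+\frac{T^2}{\sigma^2}\le(\log n)^{-C_0}.\tag{II.1}
$$
*Let $A$ be uniformly distributed on $O_n$. There is an error rule under which every algorithm making $T$ products satisfies*
$$
\max_i|\langle\hat q,a_i\rangle|\le\frac{(\log n)^{C_0}}{\sqrt n}
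$$
*with probability at least $1-n^{-10}$. For $p<n^2$, the same holds with $p$ replaced by $n^2$ in (II.1).*

For polylogarithmic $T$, a polylogarithmic $\sigma$ suffices. Taking $\sigma=\sqrt n$ and combining with Theorem III.1 below gives the tradeoff.

**Corollary II.2.** *Let $\sigma=\sqrt n$. Let $T_\star$ be the least number of products with which some algorithm achieves $\max_i|\langle\hat q,a_i\rangle|\ge1/2$ with probability at least $1/2$, for every orthogonal $A$ and every error rule. Up to factors of $(\log n)^{C}$,*
$$
T_\star=\frac{n^3}{p}\quad\text{if }n^{11/4}\le p\le n^3,
\qquad
T_\star\ge\Big(\frac{n^4}{\max(p,n^2)}\Big)^{1/5}\quad\text{if }p\le n^{11/4}.
$$

In particular, at the sample size $5n^2\log n$ used in [1], every algorithm in this model needs $n^{2/5}/\mathrm{polylog}\,n$ products.

### C. Proof of the Lower Bound

An algorithm may ignore samples, so we assume $p\ge n^2$. Put
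$$
\rho=T/n,\qquad\nu=T/\sigma^2 .
$$
Then $\rho\le\nu$, $T\nu\le\varepsilon$, $T^2\le n$, $p\le n^3$ and $T^2\le p\nu\rho$. No exponent hidden in $\lesssim$ depends on $C_0$, which is chosen last.

**The error rule.** Let $\eta=n^{-10}$ and draw one standard Gaussian matrix $G'$. Forward products return $(Y+\eta G')^*q$. Backward products return $Yw+\sigma\|w\|_\infty\gamma$, with a fresh $\gamma\sim\mathcal N(0,I)$. These errors respect the tolerances w.o.p. An error that does not is replaced by zero, and we ignore this negligible event.

**Exact reads.** There are at most $\exp(C(\log n)^{c_0+1})$ possible sets $\mathcal H$ of read columns. By a union bound, it suffices to show that the conclusion holds w.o.p. when $\mathcal H$ is fixed and $AX_{\mathcal H}$ is handed over at the start.

From now on $X$ denotes the other columns, padded back to $p$ columns. We condition on $X_{\mathcal H}$ and on the algorithm's random seed. W.o.p. we have $X_{\mathcal H}^*X_{\mathcal H}\succeq\theta nI/2$, and all entries of $X_{\mathcal H}$ are at most $\sqrt L$ in magnitude. So we may assume that the projector $\Pi$ onto its range satisfies
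$$
\operatorname{rank}\Pi\le L,\qquad\max_{i,j}|\Pi_{ij}|\le L^2/n.\tag{II.2}
$$

**Normal form.** By linearity, we may take the forward queries to be orthonormal, so that their errors are fresh Gaussians. We rescale each backward query so that $\|w\|_\infty\le1/\sigma$ and its error is standard Gaussian.

Let $\tau_r$ be the transcript of the first $r$ rounds. For fixed side information $AX_{\mathcal H}$, let $\ell_r(A)$ be the density of $\tau_r$ when the data are $AX$. Its *score* is
$$
\Psi_{ij}=\frac{d}{ds}\Big|_{s=0}\log\ell_r\big(Ae^{s(e_je_i^*-e_ie_j^*)}\big).
$$

**Tests.** To round $r$ we attach a list of tensors, called tests, that are determined by $\tau_{r-1}$. Let $Q$ have the earlier forward queries as its columns, and let $s_k\approx Q^*y_k$ collect their answers for sample $k$. Let $K_r$ be the sum of $ww^*$ over the backward queries up to and including round $r$. Define
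$$
\chi(x)=\frac{x}{1+\theta x},\qquad \mathrm{He}(s)=s^{\otimes3}-3\theta\,\mathrm{Sym}(I\otimes s).
$$

- In a forward round, the test is the query itself.
- In a backward round, the Sherman–Morrison formula gives $\chi(K_r)-\chi(K_{r-1})=\hat w\hat w^*$ with $\|\hat w\|^2\le1/\theta$. Call sample $k$ *light* if $\chi(K_r)_{kk}\le\rho$, and put
$$
B_r=\sum_{k\text{ light}}\hat w_k\,\mathrm{He}(s_k).
$$
The tests are the vectors $Qs_k$, $k\in[p]$, and the traceless part of $Q^{\otimes3}B_r$. This part is the projection orthogonal to all tensors $\mathrm{Sym}(I_n\otimes v)$.
- In an extra round $T+1$, the test is $\hat q$.

A set of vectors *passes* a test $Z$ *at level* $\kappa$ if
$$
\|Z[v_1,\dots,v_d]\|_F\le\kappa\,n^{-d/2}\|Z\|_F
$$
for all $v_1,\dots,v_d$ in the set, with repetitions allowed, and all $d$ up to the order of $Z$. Random vectors pass.

**Lemma II.3.** *Let $Z$ be a fixed symmetric tensor of order at most three, traceless if its order is at least two. Let $\mathcal V\subset\mathbb R^n$ have codimension at most $L+3$. W.o.p., a uniformly random orthonormal triple in $\mathcal V$ passes $Z$ at level $L^3$.*

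The main estimate says that the likelihood is almost flat as long as the atoms pass the tests.

**Proposition II.4 (Score bound).** *Assume (II.1). Fix $A$, $r\le T$ and $i\ne j$. Let $\mathcal E$ be the event that the columns of $A$ pass all tests of rounds $1,\dots,r$ at level $L^{17}$. Then $\mathbb E[\mathbb 1_{\mathcal E}(|\Psi_{ij}|-L^{-5})_+]$ is negligible, uniformly in $A$.*

Both statements are proved in Section V. We use them to rotate any three atoms into random directions while changing probabilities by only a constant factor.

**Proof of Theorem II.1.** We show that w.o.p. the columns of $A$ pass all tests at level $L^7$. The test of round $T+1$ then gives the theorem.

A failure involves at most three columns. So fix $r\le T+1$ and $\mathcal I\subset[n]$ with $|\mathcal I|=3$. Let $\mathcal B_0$ be the event that the columns of $A$ pass all tests before round $r$ at level $L^7$, while $\{a_i\}_{i\in\mathcal I}$ fails a test of round $r$ at that level. It suffices to show that $\mathbb P[\mathcal B_0]$ is negligible.

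*The path.* Let $\tilde e_1,\tilde e_2,\tilde e_3$ be an orthonormal basis of $(I-\Pi)\operatorname{span}\{e_i:i\in\mathcal I\}$. By (II.2), $\|\tilde e_l\|_1\le CL^2$. Independently of $A$, draw a uniform orthonormal triple $g=(g_1,g_2,g_3)$ orthogonal to these vectors and to the range of $\Pi$. Put
$$
A_s=A\exp\Big(s\sum_l(g_l\tilde e_l^*-\tilde e_lg_l^*)\Big),\qquad0\le s\le\pi/2.
$$
The side information $A_sX_{\mathcal H}$ does not depend on $s$.

Let $\mathbb P_s$ be the law of $(A,g,\tau_{r-1})$ when the data are $A_sX$. Given $g$, the matrix $A_s$ is uniform on $O_n$. Hence, under $\mathbb P_s$,
$$
g\text{ is independent of }(A_s,\tau_{r-1}).\tag{II.3}
$$
Let $\mathcal B$ be the event that both of the following hold:

- for every $s'\in[0,\pi/2]$, the columns of $A_{s'}$ pass all tests before round $r$ at level $L^{17}$;
- $\{a_i\}_{i\in\mathcal I}$ fails a test of round $r$ at level $L^7$.

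This event is a fixed set of triples $(A,g,\tau_{r-1})$. Put $\varphi(s)=\mathbb P_s[\mathcal B]$.

*The start.* Under $\mathbb P_0$, apply Lemma II.3 to the triple $Ag$, for each earlier test and each of its contractions with columns of $A$. On $\mathcal B_0$, outside a negligible event, the set $\{a_j\}\cup\{Ag_l\}$ then passes the earlier tests at level $L^{10}$.

Every column of every $A_s$ is a combination of this set with coefficients of $\ell^1$ norm at most $CL^2$. By multilinearity, these columns pass at level $CL^{16}$. So $\mathbb P[\mathcal B_0]\le\varphi(0)+\text{negligible}$.

*The end.* We have $A\tilde e_l=-A_{\pi/2}g_l$. By (II.3) and Lemma II.3, under $\mathbb P_{\pi/2}$ these three vectors pass the tests of round $r$ at level $L^3$ w.o.p.

For $i\in\mathcal I$, the atom $a_i$ is a combination of them with coefficients at most one, plus the vector $A\Pi e_i$ of norm at most $L/\sqrt n$. Thus $\{a_i\}_{i\in\mathcal I}$ passes at level $L^7$ w.o.p., and $\varphi(\pi/2)$ is negligible.

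*The middle.* With the score evaluated at $A_s$, for almost every $s$,
$$
\varphi'(s)=\mathbb E_s\Big[\mathbb 1_{\mathcal B}\sum_l\sum_{i,j}(\tilde e_l)_i(g_l)_j\Psi_{ij}\Big].
$$
By Proposition II.4, clipping each $\Psi_{ij}$ to $[-L^{-5},L^{-5}]$ changes this expression negligibly. After clipping, the inner sum is the inner product of $g_l$ with a vector of norm at most $CL^{-3}\sqrt n$. That vector is independent of $g$ by (II.3), so the inner sum is at most $1/3$ in magnitude w.o.p.

Therefore $|\varphi'|\le\varphi+\text{negligible}$. By Gronwall's inequality, $\varphi(0)$ is negligible. ∎

## III. A Matching Algorithm

For a symmetric matrix $M$ and a batch of $m$ samples, define
$$
\mathcal T(M)=\frac1{3\theta(1-\theta)}\Big[\frac1m\sum_{k\in\text{batch}}(y_k^*My_k-\theta\operatorname{tr}M)\,y_ky_k^*-2\theta^2M\Big].
$$
Its expectation is $\sum_i(a_i^*Ma_i)\,a_ia_i^*$. For $M=gg^*$ with $g$ Gaussian, the top eigenvector of this expectation is an atom, but the noise hides it when $m\ll n^3$. Reapplying $\mathcal T$ preserves the signal and shrinks the noise. A random sketch of width about $n^3/m$ retains this effect.

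Let $\ell=\lceil\log n\rceil$. Split the samples into $\ell+\ell^4$ batches of size $m=\lfloor p/(\ell+\ell^4)\rfloor$. Put $\epsilon_1=(\log n)^{-C_1}$ for a large constant $C_1$, and $b=\lceil n^3/(m\epsilon_1^2)\rceil$.

1. **Initializing.** Draw $g\sim\mathcal N(0,I)$ and set $M_0=gg^*$.
2. **Denoising.** For $r=1,\dots,\ell$, draw a standard Gaussian $G\in\mathbb R^{n\times b}$. Compute $W=\mathcal T(M_{r-1})G$ on a new batch, and set $M_r=(WG^*+GW^*)/(2b)$.
3. **Extracting an atom.** From a uniformly random unit vector, run $\ell^4$ power iterations with $\mathcal T(M_\ell)$, each on a new batch.

In factored form, the numbers $y_k^*M_ry_k$ cost $2b$ forward products. Each multiplication by $\mathcal T(M_r)$ then costs one forward and one backward product. The total is $O(b\ell+\ell^4)$.

**Theorem III.1 (Upper bound).** *There is a constant $C$ with the following property. Let $1\le\sigma\le\sqrt n$ and $\sigma n^2(\log n)^C\le p\le n^3$. For every orthogonal $A$ and every error rule, the algorithm runs in polynomial time and makes at most $(n^3/p)(\log n)^C$ products. With probability $1-o(1)$, its output satisfies $\max_i|\langle\hat q,a_i\rangle|=1-o(1)$.*

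The proof is in Section VI. Exact products are a special case of $\sigma=1$. For $\theta<1/3$, the output is accurate enough for the linear programming rounding of [1, Lemma III.2], which uses full access to $Y$.

## IV. Discussion

In our model, the exponent three in the sample bound of [1] cannot be lowered by a method that makes $n^{o(1)}$ products. It can be lowered by making more products, but for $p\ge n^{11/4}$ the product $pT$ stays at least of order $n^3$, up to logarithms. If each product is a dense multiplication, finding one atom in this range therefore costs about $n^4$ operations.

Three limitations remain.

- The lower bound uses the errors in the backward products to prevent many individual samples from being isolated. We do not prove it for exact arithmetic.
- We do not show that the TRM fails when it may run for arbitrarily long, or when it forms whole Hessians.
- For $p<n^{11/4}$ our bounds do not match. Some restriction on the range is to be expected: $n$ exact forward products reveal $Y$, and for small $\theta$, $O(n\log n)$ samples then determine the dictionary [18].

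## V. Proofs for the Lower Bound

### A. Proof of Lemma II.3

Generate the triple by applying Gram–Schmidt to independent standard Gaussian vectors $\gamma_1,\gamma_2,\gamma_3$ in $\mathcal V$. W.o.p. each resulting vector is a combination of the $\gamma_l/\sqrt n$ with bounded coefficients.

By Wick's formula,
$$
\mathbb E\|Z[\gamma_{l_1},\dots,\gamma_{l_d}]\|_F^2\le C\big(\|Z\|_F^2+\|\operatorname{tr}_{\mathcal V}Z\|^2\big).
$$
Since $Z$ is traceless, $\|\operatorname{tr}_{\mathcal V}Z\|=\|\operatorname{tr}_{\mathcal V^\perp}Z\|\le\sqrt{L+3}\,\|Z\|_F$. By Fact A.3, each contraction is at most $CL^2\|Z\|_F$ w.o.p. ∎

### B. Conditioning on the Support

The rest of this section proves Proposition II.4. Since $A$ is fixed, we may stop the algorithm just before the first round in which a test fails at level $L^{17}$, and in any case after the round named in the proposition. Later rounds, up to round $T$, make no measurement.

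On $\mathcal E$ the transcript is unchanged. So it suffices to bound the score of the stopped transcript, whose $\sigma$-field we call $\mathcal F$. From here on, $r$ denotes a generic round.

We work in the basis of atoms. At any stage, put $U=A^*Q$, $P=UU^*$ and $P^\perp=I-P$. The tests give
$$
|U_{il}|\lesssim n^{-1/2},\qquad\|u^i\|^2\lesssim\rho.\tag{V.1}
$$
Round $r$ observes $\mathcal A_rX$ plus standard Gaussian noise. In a forward round $\mathcal A_rX=\eta^{-1}X^*u$, where $u$ is the new column of $U$. In a backward round $\mathcal A_rX=Xw$. Stack the operators of the first $r$ rounds into $\mathcal O_r$, and the observations into $o_r$.

Index the entries of $X$ by *sites* $e=(i,k)$. Let $D=\operatorname{diag}(\omega_e)$ act on $\mathbb R^{n\times p}$, let $D_k$ be its block for column $k$, and let $\tilde D=D-\theta I$. Define
$$
\Xi_r=I+\mathcal O_rD\mathcal O_r^*,\qquad\Lambda_r=\mathcal O_r^*\Xi_r^{-1}\mathcal O_r,\qquad\lambda_r=\mathcal O_r^*\Xi_r^{-1}o_r .
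$$
Given $D$ and the past, the new observation is Gaussian with mean $\mathcal A_rD\lambda_{r-1}$. Its covariance $V_r$ is the Schur complement of $\Xi_{r-1}$ in $\Xi_r$. Block inversion shows that $\lambda_r-\lambda_{r-1}$ is conditionally a centered Gaussian with covariance
$$
\Delta\Lambda_r:=\Lambda_r-\Lambda_{r-1}=\Gamma_r^*V_r^{-1}\Gamma_r,\qquad\Gamma_r=\mathcal A_r(I-D\Lambda_{r-1}).\tag{V.2}
$$
By inserting Brownian bridges, we extend $\lambda$ to a continuous martingale on $[0,T]$, in a filtration that knows $D$. Its covariation $\Lambda_t$ is linear between integers.

A bar denotes the same quantity with $D$ replaced by $\theta I$. Since $\mathcal O^*\mathcal O=\eta^{-2}P\otimes I+I\otimes K$,
$$
\bar\Lambda=P\otimes\chi(\eta^{-2}I+K)+P^\perp\otimes\chi(K),\qquad\chi(\eta^{-2}I+K)=\theta^{-1}I+O(\eta^2).\tag{V.3}
$$
Here $\chi(K)_{kk}\le K_{kk}\le\nu$ and $\operatorname{tr}\chi(K)\le T/\theta$. It follows that
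$$
\Delta\bar\Lambda_r\preceq
\begin{cases}
\theta^{-1}uu^*\otimes I&\text{in a forward round},\\
I\otimes\hat w\hat w^*+C\eta^2I&\text{in a backward round}.
\end{cases}\tag{V.4}
$$

We also need the effect of changing one support variable. Compute $\lambda$ and $\Lambda$ with $\omega_e=0$, and put $x=\lambda_e$, $a=\Lambda_{ee}$. Switching $\omega_e$ to one multiplies the likelihood by
$$
(1+a)^{-1/2}\exp\big(x^2/(2+2a)\big).\tag{V.5}
$$
It also replaces $\lambda_f$ by $\lambda_f-\Lambda_{ef}x/(1+a)$ and $\Lambda_{ef}$ by $\Lambda_{ef}/(1+a)$, for every site $f$.

### C. The Support Is Almost Unobserved

**Lemma V.1.** *There is a deterministic $\delta\lesssim\sqrt\nu$ such that w.o.p.*
$$
\|\bar\Lambda_T^{1/2}\tilde D\bar\Lambda_T^{1/2}\|\le\delta.
$$
*Moreover, for each $\mathcal F$-measurable array $c$, w.o.p.*
$$
\Big|\sum_ec_e(\omega_e-\theta)\Big|\lesssim\nu\|c\|_1+\|c\|_2 .
$$

**Proof.** *Step 1: w.o.p. $\Sigma_k:=U^*D_kU\succeq\theta I/2$ for all $k$.*

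Consider a modified experiment with the same stopped algorithm. Column $k$ is omitted from the backward answers, and its entries in the forward answers are replaced by independent uniform variables on $[-n,n]$. Then $U$ is independent of $x_k$. By (V.1) and the matrix Chernoff bound, the claim for $k$ fails with probability at most $T\exp(-n/(TL^C))$.

In the true experiment, w.o.p. $\|x_k\|^2\le2n$ and those forward entries lie in $[-n,n]$. On this event, the density of the true law of $(X,\text{transcript})$ with respect to the modified law is at most
$$
(2n/\eta)^T\exp\sum_{\text{backward rounds}}\Big(w_k\langle x_k,\gamma\rangle+\tfrac12w_k^2\|x_k\|^2\Big),
$$
where $\gamma$ is the noise of the round. The weights $w_k^2$ sum to at most $\nu$, so the logarithm of this bound is $\tilde O(T+n\nu)$ w.o.p. Since $T+n\nu\le2\varepsilon n/T$, the claim also holds w.o.p. in the true experiment.

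*Step 2: w.o.p. $\Lambda_{ee}\lesssim\nu$ and $\lambda_e^2\lesssim\nu$ at time $T$, for all $e$.*

The ridge regression identity gives
$$
\langle v,\Lambda v\rangle=\min_h\big(\|h\|^2+\|\mathcal O(v-Dh)\|^2\big).
$$
Let $v$ be the unit array at $e=(i,k)$. Let $h$ equal $D_kU\Sigma_k^{-1}u^i$ in column $k$ and vanish elsewhere. Then $\|h\|^2\lesssim\rho$. The forward measurements annihilate $v-Dh$, and the backward ones contribute at most $\nu\|v-Dh\|^2$. So $\Lambda_{ee}\lesssim\nu$, and Fact A.1 bounds $\lambda_e$.

*Step 3: concentration.*

By Step 2 and (V.5), outside a negligible event $\mathcal N$, the conditional probability of $\omega_e=1$ given $\mathcal F$ and all other support variables is $\theta+\tilde O(\nu)$.

Order the sites and put $\pi_e=\mathbb P[\omega_e=1\mid\mathcal F,\omega_{<e}]$. Averaging gives
$$
|\pi_e-\theta|\lesssim\nu+\mathbb P[\mathcal N\mid\mathcal F,\omega_{<e}].
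$$
By Markov's inequality, w.o.p. $|\pi_e-\theta|\lesssim\nu$ for all $e$. Given $\mathcal F$, the variables $\omega_e-\pi_e$ are bounded martingale differences. Azuma's inequality now proves the second claim.

For the first claim, let $z_e$ be the columns of $\bar\Lambda_T^{1/2}$. They are $\mathcal F$-measurable, $\|z_e\|^2\lesssim\nu$, and $\sum_ez_ez_e^*\preceq I/\theta$. So $\sum_e(\pi_e-\theta)z_ez_e^*$ has norm $\tilde O(\nu)$. By the matrix Azuma inequality, $\sum_e(\omega_e-\pi_e)z_ez_e^*$ has norm $\tilde O(\sqrt\nu)$ w.o.p. ∎

**Lemma V.2.** *W.o.p., for all $r$ and $k$, we have $\|\Sigma_k-\theta I\|\lesssim\delta$ and*
$$
\frac{\bar\Lambda_r}{1+\delta}\preceq\Lambda_r\preceq\frac{\bar\Lambda_r}{1-\delta},\qquad\Delta\Lambda_r\preceq4\Delta\bar\Lambda_r+16\delta^2\bar\Lambda_{r-1}.\tag{V.6}
$$

**Proof.** We have $P\otimes I\preceq2\bar\Lambda_T$ and $\bar\Lambda_r\preceq\bar\Lambda_T$. So Lemma V.1 gives the bound on $\Sigma_k$, and also $(1-\delta)\bar\Xi_r\preceq\Xi_r\preceq(1+\delta)\bar\Xi_r$. This yields the bounds on $\Lambda_r$. Taking Schur complements yields $V_r\succeq\bar V_r/2$.

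Write $\Lambda=\Lambda_{r-1}$ and $\bar\Lambda=\bar\Lambda_{r-1}$. The resolvent identity $\bar\Lambda-\Lambda=\bar\Lambda\tilde D\Lambda$ gives $I-D\Lambda=(I-\theta\bar\Lambda)(I-\tilde D\Lambda)$. By (V.2),
$$
\Delta\Lambda_r\preceq2(I-\Lambda\tilde D)\Delta\bar\Lambda_r(I-\tilde D\Lambda)\preceq4\Delta\bar\Lambda_r+4\Lambda\tilde D\bar\Lambda_T\tilde D\Lambda .
$$
Since $\Lambda\preceq2\bar\Lambda\preceq2\bar\Lambda_T$, the last term is at most $8\delta^2\Lambda\preceq16\delta^2\bar\Lambda$. ∎

In round $r$, put $\nu_k=\chi(K_r)_{kk}$. By (V.3), (V.6) and Fact A.1, w.o.p.
$$
(\lambda_t)_{ik}^2+|(\Lambda_t)_{ik,jk}|\lesssim\rho+\nu_k\qquad\text{for all }t\le r\text{ and all }i,j,k.\tag{V.7}
$$

### D. Replacing Hidden Quantities by Observed Ones

**Lemma V.3.** *W.o.p. the following hold in every backward round $r$, for all $i,j$ and all $t\in[r-1,r]$. Light samples satisfy $\|s_k\|^2\lesssim T$ and $|\langle u^i,s_k\rangle|\lesssim\sqrt\rho$. Furthermore,*
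$$
\sum_{k\text{ light}}\Big((\lambda_t)_{ik}-\frac{\langle u^i,s_k\rangle}\theta\Big)^2\lesssim p\nu\rho,
\qquad
\sum_{k\text{ light}}\Big((\Lambda_t)_{ik,jk}-\frac{\langle u^i,u^j\rangle}\theta\Big)^2\lesssim p\nu\rho^2 .
$$

**Proof.** By (V.3) and (V.6), each difference in the second sum is $\tilde O(\delta\rho+\nu_k+\eta^2)$. Also $\sum_{\text{light}}\nu_k^2\le\rho T/\theta$ and $T\le p\nu\rho$. This proves the second estimate.

For the other claims, first take $t=r-1$, and write $\lambda^{(k)}$ for column $k$ of $\lambda_{r-1}$. The vector $z=\Xi^{-1}o$ satisfies $z+\mathcal OD\lambda=o$. The forward part of this identity reads
$$
U^*D_k\lambda^{(k)}=s_k-\eta z_k .\tag{V.8}
$$
We have $\|z\|^2\le\langle o,\Xi^{-1}o\rangle$, which is the sum of the squared standardized innovations. So $\|z\|^2\lesssim Tp$ and $\eta\|z\|\le n^{-7}$ w.o.p.

For light $k$, (V.7) and (V.8) give $\|s_k\|^2\lesssim n\rho=T$. The test $Qs_k$ then gives $|\langle u^i,s_k\rangle|\lesssim\sqrt\rho$.

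Next we bound the part of $\lambda$ outside the range of $U$. Let $P_l$ be the projector $P$ after round $l$, and put
$$
R=\sum_{l<r}P_l^\perp(\lambda_l-\lambda_{l-1}).
$$
Each entry of $R$ is the value of a martingale. By (V.3), (V.4) and (V.6), one round adds $\tilde O(1+\delta^2T)=\tilde O(1)$ to the sum of the quadratic variations along any row. By Fact A.1, w.o.p. every row of $R$ has squared norm $\tilde O(T)$.

The vector $\lambda^{(k)}-R_k$ lies in the range of $U$. Solving (V.8) gives
$$
\lambda_{ik}-\langle u^i,\Sigma_k^{-1}s_k\rangle=R_{ik}-\langle u^i,\Sigma_k^{-1}(\eta z_k+U^*D_kR_k)\rangle .
$$
The squares of the right side sum over $k$ to $\tilde O(T+\rho nT)=\tilde O(T^2)$, and $T^2\le p\nu\rho$.

Now expand $\Sigma_k^{-1}=\theta^{-1}I-\theta^{-2}(\Sigma_k-\theta I)+\tilde O(\nu)$. For light $k$, the last term contributes $\tilde O(\nu\sqrt{\rho T})=\tilde O(\sqrt{\nu\rho})$. The middle term contributes a constant multiple of
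$$
\sum_l(\omega_{lk}-\theta)c_l,\qquad c_l=(Uu^i)_l(Us_k)_l .
$$
Here $\|c\|_1\lesssim\sqrt{\rho T}$ and $\|c\|_2\le\|u^i\|\|Us_k\|_\infty\lesssim\rho$. By Lemma V.1, this sum is also $\tilde O(\sqrt{\nu\rho})$. The first estimate follows at $t=r-1$.

During the round, a light entry of $\lambda$ gains quadratic variation $\tilde O(\hat w_k^2+\eta^2+\nu\rho)$, by (V.4) and (V.6). These amounts sum over $k$ to $\tilde O(p\nu\rho)$. Fact A.1 extends the estimate to all $t\in[r-1,r]$. ∎

**Lemma V.4.** *W.o.p., $\|B_r\|_F^2\lesssim p+nT^4$ in every backward round.*

**Proof.** For a Bernoulli–Gaussian vector $x$, the distinct entries of $\mathrm{He}(x)$ are $x_ix_jx_l$, $(x_i^2-\theta)x_j$ and $x_i^3-3\theta x_i$. They are pairwise orthogonal in $L^2$. Hence $\mathbb E\langle B,\mathrm{He}(U^*x)\rangle^2\le C$ for every fixed $U$ with orthonormal columns and every symmetric $B$ with $\|B\|_F=1$.

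W.o.p. $\|s_k-U^*x_k\|\lesssim\eta\sqrt T$ for all $k$. So by Lemma V.3 there is a deterministic $M\lesssim T^3$ that w.o.p. bounds $\|\mathrm{He}(U^*x_k)\|_F^2$ for all light $k$. For fixed $(U,B)$, the Chernoff bound gives
$$
\mathbb P\Big[\sum_k\min\{\langle B,\mathrm{He}(U^*x_k)\rangle^2,M\}>2Cp+My\Big]\le e^{-y}.
$$
The pairs $(U,B)$, where $U$ has at most $T$ columns, admit an $n^{-10}$-net of logarithmic size $\tilde O(nT+T^3)=\tilde O(nT)$. When all $\|x_k\|^2\le2n$, the sum is $O(n^6)$-Lipschitz in $(U,B)$. So w.o.p. it is $\tilde O(p+nT^4)$ for all pairs at once.

Therefore $\sum_{\text{light}}\langle B,\mathrm{He}(s_k)\rangle^2\lesssim p+nT^4$ for every unit $B$. Take $B$ proportional to $B_r$, and apply Cauchy–Schwarz with $\|\hat w\|^2\le1/\theta$. ∎

### E. Proof of Proposition II.4

**Step 1: a formula for the score.** Let $\psi(X)=\exp(-\frac12\|o-\mathcal OX\|^2)$, so that the likelihood is proportional to $\mathbb E\psi(X)$. Write $e=(i,k)$ and $f=(j,k)$. By Gaussian integration by parts, the derivative of $\mathbb E\psi(X)$ along the rotation is
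$$
\sum_k\mathbb E[X_e\partial_f\psi-X_f\partial_e\psi]=\sum_k\mathbb E[(\omega_e-\omega_f)\partial_e\partial_f\psi].
$$
Given $D$, shifting $X$ by an array $v$ multiplies the likelihood by $\exp(\langle\lambda,v\rangle-\frac12\langle v,\Lambda v\rangle)$. Put $x=\lambda_e$, $y=\lambda_f$, $a=\Lambda_{ee}$ and $c=\Lambda_{ef}$. At a shift of size $h$ in site $e$, the derivative $\partial_e\partial_f$ of this factor is
$$
\phi(h)=\big((x-ah)(y-ch)-c\big)e^{xh-ah^2/2}.
$$
In particular $\phi(0)=xy-c$, which is symmetric in $e$ and $f$, and
$$
\Psi_{ij}=\sum_k\mathbb E\big[(\omega_e-\theta)\phi(0)-(\omega_f-\theta)\phi(0)\,\big|\,\mathcal F\big].\tag{V.9}
$$

**Step 2: raising the degree.** With $\gamma\sim\mathcal N(0,1)$, define
$$
\begin{aligned}
\mathrm{Rem}&=\mathbb E_\gamma\phi(\gamma)-\phi(0)-\tfrac12\big[(1-\theta)\phi''(0)+\theta\,\mathbb E_\gamma\phi''(\gamma)\big],\\
N_{ef}&=\tfrac12\theta(1-\theta)\phi''(0)+\theta(1-\omega_e)\,\mathrm{Rem}.
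\end{aligned}
$$
Here $\phi''(0)=x^3y-3axy-3cx^2+3ac$. We claim that $(\omega_e-\theta)\phi(0)$ and $N_{ef}$ have the same conditional expectation given $\mathcal F$ and all support variables other than $\omega_e$.

To see this, let $\phi_0$ be $\phi$ computed with $\omega_e=0$. Setting $\omega_e=1$ amounts to averaging over a standard Gaussian shift in site $e$. So, after multiplication by the likelihood ratio (V.5), the values of $\phi(0)$ and $\phi''(0)$ at $\omega_e=1$ are $\mathbb E_\gamma\phi_0(\gamma)$ and $\mathbb E_\gamma\phi_0''(\gamma)$. Up to a common normalization, both conditional expectations therefore equal $\theta(1-\theta)(\mathbb E_\gamma\phi_0(\gamma)-\phi_0(0))$.

We make this substitution in (V.9) only on the event that $|x|,|y|,a,|c|\le1/2$ when computed with $\omega_e=0$. This event is measurable with respect to the conditioning. It holds w.o.p., by (V.7) and the update formulas after (V.5).

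On this event $N_{ef}$ is bounded. Off it we keep the original term, whose second moment is polynomial in $n$ because $\Lambda\preceq\mathcal O^*\mathcal O\preceq n^CI$. We treat the terms with $\omega_f$ symmetrically.

Thus $\Psi_{ij}=\mathbb E[N'\mid\mathcal F]$, where $\mathbb E(N')^2\le n^C$ and w.o.p. $N'=N_T$. Here
$$
N_t=\sum_k(N_{ef}-N_{fe}),\qquad\text{evaluated at }(\lambda_t,\Lambda_t).
$$
By Jensen's inequality and Cauchy–Schwarz, it suffices to prove that $|N_T|\le L^{-5}$ w.o.p.

**Step 3: $N_t$ is a local martingale.** As a function of $(\lambda,\Lambda)$, the factor $\exp(\langle\lambda,v\rangle-\frac12\langle v,\Lambda v\rangle)$ solves the backward heat equation. So do its derivatives in $v$ and their Gaussian averages. Itô's formula gives
$$
N_0=0,\qquad dN_t=\langle\xi_t,d\lambda_t\rangle,
$$
where $\xi_t$ is the gradient in $\lambda$. It is supported on rows $i$ and $j$.

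Give $x,y$ weight one and $a,c$ weight two. The coefficient of $h^d$ in $\phi$ is homogeneous of weight $d+2$. The functional defining $\mathrm{Rem}$ annihilates polynomials in $h$ of degree at most three. Since $\mathrm{Rem}$ is analytic near the origin, its Taylor series starts at weight six.

Put $\mathrm i=\sqrt{-1}$, $\zeta_k=\lambda_e+\mathrm i\lambda_f$ and $\beta_k=\Lambda_{ee}-\Lambda_{ff}+2\mathrm i\Lambda_{ef}$. Differentiating $N_{ef}-N_{fe}$ and using (V.7), we obtain
$$
\xi_f+\mathrm i\xi_e=\tfrac12\theta(1-\theta)(\zeta_k^3-3\beta_k\zeta_k)+\tilde O\big((\rho+\nu_k)^{5/2}\big).\tag{V.10}
$$
Hence $\|\xi_t\|^2\lesssim p\rho^3+T\nu^2$. The samples with $\nu_k>\rho$ contribute only $\tilde O(T\nu^2)$ to this squared norm.

**Step 4: the quadratic variation.** Round $r$ contributes $\int_{r-1}^r\langle\xi_t,\Delta\Lambda_r\xi_t\rangle\,dt$. By (V.1), (V.4) and (V.6), the integrand is $\tilde O(\nu\|\xi_t\|^2)$ in a forward round. In a backward round it is $\tilde O(\nu\|\xi_t\|^2+\|\xi_t\hat w\|^2)$.

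To bound $\|\xi_t\hat w\|$, put $v=u^i+\mathrm iu^j$ and use the bilinear dot product. For light $k$, replace $\zeta_k$ by $v\cdot s_k/\theta$ and $\beta_k$ by $v\cdot v/\theta$ in (V.10). The cubic expression becomes $\theta^{-3}\mathrm{He}(s_k)[v,v,v]$.

By Lemma V.3, the squared errors, including the remainders in (V.10), sum to
$$
\tilde O(\rho^2\cdot p\nu\rho+\rho\cdot p\nu\rho^2+p\rho^5)=\tilde O(p\nu\rho^3).
$$
Since $\|\hat w\|^2\le1/\theta$,
$$
\|\xi_t\hat w\|^2\lesssim|B_r[v,v,v]|^2+p\nu\rho^3+T\nu^2 .
$$

The number $B_r[v,v,v]$ is the value of $Q^{\otimes3}B_r$ on three copies of $a_i+\mathrm ia_j$. This vector has zero dot product with itself, so only the traceless part of the tensor contributes. That part is a test of round $r$, which the atoms pass. With Lemma V.4, we get
$$
|B_r[v,v,v]|^2\lesssim n^{-3}\|B_r\|_F^2\lesssim\frac p{n^3}+\frac{T^4}{n^2}.
$$
Summing over rounds, w.o.p.
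$$
\langle N\rangle_T\lesssim\frac{pT}{n^3}+\frac{T^5}{n^2}+Tp\nu\rho^3+T^2\nu^2\lesssim\varepsilon .
$$
The last step uses $Tp\nu\rho^3=pT^5/(\sigma^2n^3)\ge T^5/n^2$.

By Fact A.1, $N_T^2\lesssim\varepsilon+n^{-10}$ w.o.p. This gives $|N_T|\le L^{-5}$ once $C_0$ is large enough. ∎

## VI. Proof of Theorem III.1

We work in the basis of atoms. No exponent hidden in $\lesssim$ depends on $C_1$. After choosing $C_1$, we take $C$ so large that $\sigma n^2/m\le\epsilon_1^2$. Then $\epsilon_1^{-2}\le b\le n$, and the bound on the number of products follows.

**One multiplication.** Let $M$ be independent of the current batch, with $\|M\|_F\le F$ and $F\ge1$. Put $c_k=x_k^*Mx_k-\theta\operatorname{tr}M$. A direct computation gives
$$
\mathbb E[c_kx_kx_k^*]=2\theta^2M+3\theta(1-\theta)\operatorname{Diag}(M).
$$
So $\mathcal T(M)=\operatorname{Diag}(M)+Z$ with $Z$ centered.

By Fact A.4, $|c_k|\lesssim F$ w.o.p. The matrices $c_kx_kx_k^*$ then have norm $\tilde O(nF)$, and their matrix second moment is $O(nF^2)$. The matrix and scalar Bernstein inequalities, applied after truncation, give w.o.p.
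$$
\|Z\|\lesssim F\sqrt{n/m},\qquad|\langle u,Zv\rangle|\lesssim F\|u\|\|v\|/\sqrt m\tag{VI.1}
$$
for given $u,v$ independent of the batch.

Multiplying $\mathcal T(M)$ by such a $v$ uses the backward weights $c_k\langle x_k,v\rangle=\tilde O(F\|v\|)$. The error in the result is therefore
$$
\tilde O(\sigma\sqrt nF\|v\|/m).\tag{VI.2}
$$
The stored factors below have columns of norm $\tilde O(n)$ for $W$ and $\tilde O(\sqrt n)$ for $G$. So the forward errors contribute only $\tilde O(n^{-5}\|v\|)$, which (VI.2) absorbs.

Errors depend only on the queries and a private seed. Every iterate is thus independent of the batches not yet used.

**Denoising.** With probability $1-o(1)$, we have $\|g\|^2\le2n$ and $\max_ig_i^2\le3\log n$, and the two largest $g_i^2$ differ by at least $1/\log n$. The last claim holds because their difference converges in law to an exponential variable.

Let $d_r$ be the diagonal of $M_r$, and let $F_r=\max(1,\|M_r\|_F)$. Suppose inductively that $F_{r-1}\le2n$ and $\|d_{r-1}\|_\infty\le4\log n$. The computed matrix is
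$$
W=(\operatorname{diag}(d_{r-1})+Z)G+E,\qquad\|E\|_F\lesssim\sigma nF_{r-1}\sqrt b/m .
$$
W.o.p. the Gaussian matrix satisfies, for all $i$,
$$
\|G\|\lesssim\sqrt n,\quad\|GG^*\|_F\lesssim n\sqrt b,\quad\|GG^*e_i\|\lesssim\sqrt{nb},\quad\|G^*e_i\|^2=b+\tilde O(\sqrt b).
$$
Together with (VI.1), these bounds give
$$
\begin{aligned}
F_r&\lesssim\frac n{\sqrt b}+\Big(\sqrt{\frac{n^3}{mb}}+\frac{\sigma n^{3/2}}{m\sqrt b}\Big)F_{r-1}\lesssim\frac n{\sqrt b}+\epsilon_1F_{r-1},\\
\|d_r-d_{r-1}\|_\infty&\lesssim\frac1{\sqrt b}+F_{r-1}\sqrt{\frac n{mb}}+\frac{\sigma nF_{r-1}}m\lesssim\epsilon_1 .
\end{aligned}
$$
For large $C_1$, the coefficient of $F_{r-1}$ in the first line is at most $1/e$, and the induction closes. After $\ell$ steps,
$$
F_\ell\lesssim n/\sqrt b,\qquad\max_i|(d_\ell)_i-g_i^2|\le(\log n)^{-2}.
$$
Write $d=d_\ell$, and relabel the atoms so that its first entry is the largest. That entry is at least one. Every other entry is at most $1-\alpha$ times it in magnitude, where $\alpha=1/(4\log^2n)$.

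**Extracting an atom.** A power step sends a unit vector $q$ to a multiple of $\operatorname{diag}(d)q+z$. By (VI.1) and (VI.2), $\|z\|\lesssim\epsilon_1$ and $|z_1|\lesssim\epsilon_1/\sqrt n$. For large $C_1$, these are at most $\epsilon_2$ and $\epsilon_2/\sqrt n$ respectively, where $\epsilon_2=(\log n)^{-5}$.

Let $t$ be the tangent of the angle between $q$ and the first coordinate axis. Initially $t\le\sqrt n\log n$ with probability $1-o(1)$. In this range, since $1/|q_1|\le1+t$, the next value satisfies
$$
t'\le\frac{(1-\alpha)t+\epsilon_2(1+t)}{1-\epsilon_2(1+t)/\sqrt n}\le(1-\alpha/2)t+2\epsilon_2 .
$$
So the range is preserved, and after $\ell^4$ steps $t\le o(1)+4\epsilon_2/\alpha=o(1)$. ∎

## Appendix: Technical Tools

**Fact A.1** ([19, Chapter IV]). A continuous local martingale with $M_0=0$ satisfies
$$
\mathbb P[\exists t:|M_t|\ge x,\ \langle M\rangle_t\le v]\le2e^{-x^2/2v}.
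$$
Taking dyadic values of $v$ shows that, w.o.p., $M_t^2\lesssim\langle M\rangle_t+n^{-10}$ at all times with $\langle M\rangle_t\le n^{10}$.

**Fact A.2** ([20]). Let $X_k$ be random symmetric $d\times d$ matrices with sum $S$.

- *Chernoff.* If they are independent, $0\preceq X_k\preceq RI$ and $\mathbb ES=\mu I$, then $\mathbb P[\lambda_{\min}(S)\le\mu/2]\le de^{-\mu/8R}$.
- *Azuma.* If they are martingale differences and $X_k^2\preceq A_k^2$ for deterministic $A_k$, then $\mathbb P[\|S\|\ge x]\le2d\exp(-x^2/(8\|\sum_kA_k^2\|))$.
- *Bernstein.* If they are independent and centered with $\|X_k\|\le R$, then $\mathbb P[\|S\|\ge x]\le2d\exp(-x^2/(2\|\mathbb ES^2\|+2Rx/3))$.

**Fact A.3** ([21, Chapter 5]). A polynomial $h$ of degree at most three in Gaussian variables satisfies $\|h\|_{L^q}\le q^{3/2}\|h\|_{L^2}$ for $q\ge2$. By Minkowski's inequality, the same holds for the Euclidean norm of a vector of such polynomials.

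**Fact A.4** (Hanson–Wright, [22]). For a Bernoulli–Gaussian vector $x$, a fixed matrix $M$ and $t\ge1$,
$$
\mathbb P\big[|x^*Mx-\theta\operatorname{tr}M|\ge t\|M\|_F\big]\le2e^{-ct}.
$$
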